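# Minimax Rates for Semi-supervised Learning over Multitask Graphs: The Two Nearest Labels Suffice

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents with heterogeneous bounded features learn individual binary classifiers from data that are i.i.d. over time. Each label is revealed independently with a known probability, possibly zero, and known bounds limit how often neighboring labels disagree. The data distribution is otherwise arbitrary. We determine the minimax risk of every agent, on every graph and at every horizon, as an explicit function of the law of its distance to the nearest revealed label. For the mean-square error of regularized logistic regression, the formula is tight up to factors that depend only on the regularization parameter. For the excess error probability relative to linear classifiers, it is tight up to absolute constants once the horizon reaches the feature dimension. The lower bounds hold for centralized strategies. The upper bounds are attained when agents relay labels and each agent uses only the two nearest ones in each round. We also determine the minimax network-average mean-square error up to the cube of a logarithm.**

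***Index Terms*—Decentralized learning, semi-supervised learning over graphs, multitask learning, minimax rates, missing labels.**

## I. Introduction

In multitask learning over graphs, each agent $k\in\{1,\dots,N\}$ seeks the minimizer of its own risk,

$$w_k^o=\arg\min_{w}J_k(w),\tag{1}$$

and cooperation usually rests on the prior that neighboring minimizers are close [2], [3]. This prior has no meaning when agents measure different types and numbers of features. For that setting, Rizk, Nassif, and Sayed [4] proposed to smooth the outputs of the classifiers. Issa, Nassif, Rizk, and Sayed [1] then introduced the semi-supervised problem studied here, in which neighboring labels tend to agree and agent $k$ sees its label only with probability $q_k$ in each round.

The experiments in [1] suggest that cooperation helps. The theorem in [1] does not capture this benefit. It requires $q_k>0$, and its bound $O(\mu)+O(\mu\eta^2)+O(\eta)$, for step-size $\mu$, is smallest when the cooperation strength $\eta$ is zero. This leaves a basic question: *how much can an agent gain from the similarity of neighboring labels, and what must it receive to obtain that gain?*

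We answer this question on every graph. Give each edge a length equal to a known bound on its disagreement probability. Let $R_k$ be the distance, capped at one, from agent $k$ to the nearest agent whose label is revealed in a given round. If $q_k>0$, the minimax mean-square error after a large number $T$ of rounds is of order $V_k/T$, where

$$V_k=\int_0^1\frac{du}{\big(\mathbb E\min\{1,u/R_k\}\big)^2}\;\in\;[1,\,1/q_k].\tag{2}$$

The two endpoints correspond to full supervision and to no cooperation. Theorem 2 gives the corresponding formula for every finite $T$, allows $q_k=0$, and also covers the probability of error. Theorem 3 treats the network average, and Corollary 1 treats a total variation prior like that of [1], both up to logarithmic factors. An agent attains its optimal rate from two labels per round. One label per round gives no long-run gain when all edge lengths are positive (Proposition 1).

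Several lines of work are related. Classical semi-supervised learning on graphs completes one partial labeling [5], [6], whereas here the labeling changes in every round and the goal is a decision rule. Correcting a surrogate label by an inverse-probability-weighted difference is a standard idea in missing data [7] and prediction-powered inference [8], including its multitask version [9]. Our pseudo-label is a multiscale form of it. For general missingness patterns, Berrett [10] characterizes the asymptotic efficiency bound at a fixed distribution as the value of a quadratic program. Cowen-Breen *et al.* [11] combine several surrogates optimally when their covariance is known. The minimax risk of a linear functional over a convex class is characterized abstractly by a modulus of continuity [12], [13]. These results do not evaluate the risk in terms of a graph.

The closest precursor of our construction is one-dimensional. In case 2 interval censoring, Birgé [14] weights pairs of observations according to their separation and obtains the rate $(n\log n)^{-1/3}$; see also [15]. A logarithm of the same origin appears in our ring example. To our knowledge, the formula for arbitrary graphs, the sufficiency of two labels, and the network lower bound are new.

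Sec. II describes the model and the algorithm. Sec. III proves the upper and lower bounds, Sec. IV evaluates them in examples, and Sec. V concludes. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Decentralized learning from the two nearest labels

The agents form an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. In round $i\ge1$, agent $k$ has a feature vector $h_{k,i}\in\mathbb R^{M_k}$ and a label $\gamma_k(i)\in\{\pm1\}$. It observes the feature, and it observes the label only if $\epsilon_k(i)=1$. We omit $i$ when discussing a generic round. As in [1], the risk in (1) is

$$J_k(w)=\mathbb E\ln\big(1+e^{-\gamma_kh_k^\top w}\big)+\tfrac\rho2\|w\|^2,\qquad\rho>0.\tag{3}$$

**Assumption 1** *The variables $\epsilon_k(i)$ are Bernoulli with known means $q_k\in[0,1]$. They are mutually independent and independent of all features and labels.*

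**Assumption 2** *The network data $\{h_{k,i},\gamma_k(i)\}_{k=1}^N$ are i.i.d. over $i$, with $\|h_k\|\le1$. For known numbers $p_{k\ell}\in[0,1]$,*

$$\mathbb P(\gamma_k\ne\gamma_\ell)\le p_{k\ell},\qquad(k,\ell)\in\mathcal E.\tag{4}$$

Let $\mathcal P(p)$ be the set of data laws satisfying Assumption 2. Dependence across agents is arbitrary, and the logistic model need not be correct.

**Distance profile:** Let $d(k,\ell)$ be the shortest-path distance for the edge lengths $p$, capped at one. By a union bound, $\mathbb P(\gamma_k\ne\gamma_\ell)\le d(k,\ell)$ for all pairs.

Fix an agent $k$; we drop this subscript when there is no ambiguity. List the agents at distance less than one from $k$ by increasing distance, breaking ties by agent index. Append a virtual agent at distance one whose label is $+1$ and is always revealed. Denote the distance, label, and labeling probability of the $j$-th entry by $r_j,\gamma_{(j)},q_{(j)}$, and set

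$$S_j=\prod_{t\le j}(1-q_{(t)}),\qquad\pi_j=q_{(j)}S_{j-1},\qquad S_0=1.$$

Thus $\pi_j$ is the probability that entry $j$ is the first labeled entry. Let $R$ be the distance of that entry. For $u\ge0$, define

$$F(u)=\mathbb P(R\le u),\qquad H(u)=\mathbb E\frac{\mathbb 1\{R>u\}}{R},\qquad G(u)=F(u)+uH(u),\tag{5}$$

with $0/0=0$ throughout. For $u>0$ we have $G(u)=\mathbb E\min\{1,u/R\}>0$. The function $G$ is continuous, nondecreasing, and piecewise linear, with $F\le G$ and $G(1)=1$. Except at finitely many points, $G'=H$, so that

$$(1/G)'=-H/G^2,\qquad(u/G)'=F/G^2.\tag{6}$$

For real $T\ge1$, define the *critical radius* and the *rate function* by

$$b_k(T)=\min\{b\in(0,1]:\,TbF(b)G(b)\ge1\},\tag{7}$$

$$\boxed{\;\Psi_k(T)=b_k(T)^2+\frac1T\int_{b_k(T)}^1\frac{du}{G(u)^2}\;}\tag{8}$$

The minimum exists by right-continuity, and $b_k(T)\ge1/T$.

**Pseudo-label:** Choose a radius $b\in[0,1]$ with $F(b)>0$, and let

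$$\phi(r)=\frac{b\,\mathbb 1\{r\le b\}}{F(b)G(b)}+\int_{\max\{r,b\}}^1\frac{du}{G(u)^2},\qquad V(b)=\phi(0).\tag{9}$$

By (7),

$$V(b)/T\le\Psi_k(T)\qquad\text{for }b=b_k(T).\tag{10}$$

If $F(0)>0$, then $V(0)$ is the integral $V_k$ in (2). In that case $b_k(T)\le1/(TF(0)^2)$, and hence

$$\lim_{T\to\infty}T\,\Psi_k(T)=V_k.\tag{11}$$

When $j<m$ are the first two labeled entries of a round, agent $k$ forms the pseudo-label

$$z=\gamma_{(j)}+S_j\,\frac{\phi(r_j)-\phi(r_m)}{r_m}\,\big(\gamma_{(j)}-\gamma_{(m)}\big).\tag{12}$$

If only the virtual entry is labeled, it sets $z=1$. The agent therefore copies the nearest label when the two labels agree. When they disagree, it *extrapolates* away from the second label.

---

**Algorithm 1: Logistic learning from the two nearest labels**

Set $w_{k,0}=0$. In every round $i\ge1$, every agent $k$:

1. obtains the two nearest revealed labels;
2. computes $z_k(i)$ from (12);
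3. updates

$$w_{k,i}=(1-\mu_i\rho)\,w_{k,i-1}+\frac{\mu_i}2\Big(z_k(i)-\tanh\big(\tfrac12h_{k,i}^\top w_{k,i-1}\big)\Big)h_{k,i}.\tag{13}$$

---

Step 1 needs only exchanges between neighbors. Each labeled agent creates a triple (distance $0$, its index, its label). Every agent repeatedly keeps the two best triples with distinct indices and passes them to its neighbors, who add the edge length and discard distances of one or more. If $\ell$ is among the two nearest labeled agents of $k$, the same holds for every agent on a shortest path from $\ell$ to $k$. The lists are therefore correct after at most $N-1$ sweeps. The coefficients in (12) are computed once, from the distances and labeling probabilities of the listed agents.

This scheme differs from that of [1] in three respects. First, it relays revealed labels, although features and parameters still remain local. Exchanging only the predictions used in [1] cannot help uniformly over $\mathcal P(p)$, because they vanish when the neighbors' features are zero. Second, it uses several exchanges per round and numerical bounds $p_{k\ell}$. Third, it targets the minimizer (1) itself, with no graph penalty added to the risk.

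**Lemma 1** *Let $\bar\gamma$ be the conditional mean of $z$ given all features and labels of the round. Under Assumptions 1 and 2, $V(b)\ge1$ and*

$$\bar\gamma=\sum_{j:\,r_j\le b}\frac{\pi_j}{F(b)}\gamma_{(j)}\in[-1,1],\qquad\mathbb E|\bar\gamma-\gamma_k|\le2b,\qquad\mathbb Ez^2\le9V(b).\tag{14}$$

*Proof.* The first two labeled entries are $j<m$ with probability $P_{jm}=\pi_jq_{(m)}\prod_{j<t<m}(1-q_{(t)})$, so $P_{jm}S_j=\pi_j\pi_m$. The coefficient of $\gamma_{(j)}$ in $\bar\gamma$ is therefore $\pi_j(1+D(r_j))$, where

$$D(r)=\mathbb E\,\frac{\phi(r)-\phi(R)}{\max\{r,R\}}.$$

Write $\phi(r)=\int\mathbb 1\{r\le u\}\,\nu(du)$, where $\nu$ has an atom of mass $b/(F(b)G(b))$ at $b$ and density $G^{-2}$ on $(b,1)$. The function $\mathbb 1\{\cdot\le u\}$ contributes $H(u)$ to $D(r)$ when $r\le u$, and $-F(u)/r$ when $r>u$. For $r>b$, (6) gives

$$D(r)=-\frac1r\Big(\frac b{G(b)}+\int_b^r\frac F{G^2}\Big)+\int_r^1\frac H{G^2}=-\frac1{G(r)}+\frac1{G(r)}-1=-1.$$

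For $r\le b$, it gives

$$D(r)=\frac{bH(b)}{F(b)G(b)}+\frac1{G(b)}-1=\frac1{F(b)}-1.$$

This proves the formula for $\bar\gamma$. The bias bound follows from $\mathbb E|\gamma_{(j)}-\gamma_k|\le2r_j$.

By (6), $\mathbb E\phi(R)=\int F\,d\nu=1$. Since $\phi=V(b)$ on $[0,b]$,

$$\sum_{j<m}\pi_j\pi_m\frac{(\phi(r_j)-\phi(r_m))^2}{r_m}=\mathbb E[\phi(R)D(R)]=V(b)-1.$$

In particular, $V(b)\ge1$. We also have $\mathbb E(\gamma_{(j)}-\gamma_{(m)})^2\le4(r_j+r_m)\le8r_m$ and $P_{jm}S_j^2\le\pi_j\pi_m$. The correction term in (12) thus has second moment at most $8(V(b)-1)$. Consequently,

$$\mathbb Ez^2\le\big(1+\sqrt{8(V(b)-1)}\big)^2\le9V(b).\qquad\blacksquare$$

## III. Stability and minimax analysis

### A. Stability

**Theorem 1** *Under Assumptions 1 and 2, let $F(b)>0$. With $\mu_i=1/(\rho i)$, Algorithm 1 satisfies*

$$\mathbb E\|w_{k,T}-w_k^o\|^2\le\rho^{-2}\big(b+3\sqrt{V(b)/T}\big)^2.\tag{15}$$

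*With a constant step-size $0<\mu\le1/\rho$, it satisfies*

$$\mathbb E\|w_{k,i}-w_k^o\|^2\le2\rho^{-2}\big[b^2+9\mu\rho V(b)+(1-\mu\rho)^{2i}\big].\tag{16}$$

*Proof.* Let $f(w)=\frac12(\tanh(h_k^\top w/2)-z)h_k$. Then $\mathbb Ef(w)$ is the gradient of a convex function. Let $\bar w$ be the unique zero of $\rho w+\mathbb Ef(w)$. Since $|\bar\gamma|\le1$, we have $\|\rho\bar w\|\le1$.

The identity $\ln(1+e^{-\gamma x})=\ln(2\cosh(x/2))-\gamma x/2$ shows that $\rho w+\mathbb Ef(w)$ differs from $\nabla J_k(w)$ by $\frac12\mathbb E[(\gamma_k-\bar\gamma)h_k]$. This vector has norm at most $b$. Strong convexity gives $\|\bar w-w_k^o\|\le b/\rho$.

The error $\delta_i=w_{k,i}-\bar w$ obeys

$$\delta_i=(1-\mu_i\rho)\delta_{i-1}-\mu_i\big(f_i(w_{k,i-1})+\rho\bar w\big).$$

Given the past, the mean of the last bracket has a nonnegative inner product with $\delta_{i-1}$, by convexity. Its second moment is at most $(\frac12+\frac32\sqrt{V(b)}+1)^2\le9V(b)$. Hence

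$$\mathbb E\|\delta_i\|^2\le(1-\mu_i\rho)^2\,\mathbb E\|\delta_{i-1}\|^2+9\mu_i^2V(b).$$

For $\mu_i=1/(\rho i)$, multiply by $i^2$ and sum to get $\mathbb E\|\delta_T\|^2\le9V(b)/(\rho^2T)$. For constant $\mu$, sum the geometric series and use $\|\delta_0\|\le1/\rho$. The triangle inequality completes both cases. ∎

This proof applies to any pseudo-label computed from the current round that satisfies $|\bar\gamma|\le1$, $\mathbb E|\bar\gamma-\gamma_k|\le2b$, and $\mathbb Ez^2\le9V$ for some $V\ge1$.

### B. The minimax risk of an agent

A *strategy* is any function of all features, indicators, and revealed labels in the whole network during $T$ rounds. It may depend on $\mathcal G,p,q$, and $T$. For a classifier $\chi:\mathbb R^{M_k}\to\{\pm1\}$, let

$$\mathrm{ex}_k(\chi)=\mathbb P(\chi(h_k)\ne\gamma_k)-\inf_w\mathbb P(\operatorname{sign}(h_k^\top w)\ne\gamma_k),$$

where $\operatorname{sign}(0)=1$. Taking infima over strategies, define

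$$\mathrm{MSD}_k^\star(T)=\inf_{\widehat w_k}\sup_{\mathcal P(p)}\mathbb E\|\widehat w_k-w_k^o\|^2,\qquad\mathrm{ERR}_k^\star(T)=\inf_{\widehat\chi}\sup_{\mathcal P(p)}\mathbb E\,\mathrm{ex}_k(\widehat\chi).$$

**Theorem 2** *Under Assumptions 1 and 2, for every graph, every agent $k$, and every $T\ge1$,*

$$\frac{c}{(1+4\rho)^2}\,\Psi_k(T)\le\mathrm{MSD}_k^\star(T)\le\frac{16}{\rho^2}\,\Psi_k(T).\tag{17}$$

*For every $T\ge M_k$,*

$$c\sqrt{\Psi_k(T/M_k)}\le\mathrm{ERR}_k^\star(T)\le C\sqrt{\Psi_k(T/M_k)}.\tag{18}$$

*Both upper bounds are attained using only the features of agent $k$ and the pseudo-labels (12).*

The lower bounds rest on a family of label laws that remain hard to distinguish even when every revealed label in the network is available.

**Lemma 2** *For every $k$ and real $T\ge1$, there are a number $\theta\ge\frac14\sqrt{\Psi_k(T)}$ and label laws $P_\kappa$, $\kappa\in[-1,1]$, satisfying (4), such that*

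$$\mathbb E_{P_\kappa}\gamma_k=\kappa\theta,\qquad\mathrm{KL}(O_\kappa\,\|\,O_0)\le70\kappa^2/T.$$

*Here $O_\kappa$ is the law of all indicators and revealed labels of one round.*

*Proof. Step 1: the laws.* Let $a:[0,1]\to[0,1]$ be a function to be chosen. Place a unit-rate Poisson process on $[0,1)$, and give each point $u$ an independent sign with mean $\kappa a(u)$. Add a point at $1$ with a fair sign. Let $X(r)$ be the sign of the first point in $[r,1]$, and set $\gamma_\ell=X(d(k,\ell))$.

Two labels differ only if a Poisson point falls between their distances from $k$. For an edge $(\ell,\ell')$, this has probability at most $|d(k,\ell)-d(k,\ell')|\le p_{\ell\ell'}$. Thus (4) holds. Moreover, $\mathbb E\gamma_k=\kappa\theta$ with

$$\theta=\int_0^1a(u)e^{-u}du\ge e^{-1}\int_0^1a.$$

*Step 2: the information in one round.* Condition on the indicators and reveal $X(1)$ as well. Read in order of decreasing distance, the observations form a Markov chain. For $x<y$, the conditional mean of $X(x)$ given $X(y)$ is

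$$e^{-(y-x)}X(y)+\kappa\int_x^ya(u)e^{-(u-x)}du.$$

Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$\mathrm{KL}\big(\text{sign of mean }m_0+\Delta\;\|\;\text{sign of mean }m_0\big)\le\frac{\Delta^2}{1-m_0^2}.\tag{19}$$

Since $1-e^{-2t}\ge4t/5$ on $[0,1]$, the chain rule yields $\mathrm{KL}(O_\kappa\|O_0)\le\frac54\kappa^2\mathcal I(a)$, where

$$\mathcal I(a)=\mathbb E\sum_{(x,y)}\frac{(\int_x^ya)^2}{y-x}.$$

The sum runs over the nonempty gaps between the distances of consecutive labeled entries in the list. We claim that, with $R'$ an independent copy of $R$,

$$\mathcal I(a)\le8\mathcal Q(a)+8\int_0^1a^2F^2,\qquad\mathcal Q(a)=\mathbb E\bigg[\mathbb 1\{R<R'\}\frac{(\int_R^{R'}a)^2}{R'-R}\bigg].\tag{20}$$

Write $a=a_1+a_2$ with $a_1=a\,\mathbb 1\{F\le1/2\}$, so that $\mathcal I(a)\le2\mathcal I(a_1)+2\mathcal I(a_2)$. Cauchy–Schwarz gives $\mathcal I(a_2)\le\int a_2^2\le4\int a^2F^2$.

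A gap between entries $j<m$ contributes to $\mathcal I(a_1)$ only if $F(r_j)\le1/2$, in which case $S_{j-1}\ge S_j\ge1/2$. These entries are consecutive labeled entries with probability $\pi_j\pi_m/(S_{j-1}S_j)\le4\pi_j\pi_m$. Hence $\mathcal I(a_1)\le4\mathcal Q(a_1)\le4\mathcal Q(a)$, which proves (20).

*Step 3: the choice of $a$.* Let $b=b_k(T)$ and $I=\int_b^1G^{-2}$.

Suppose first that $I/T\le b^2$, and take $a=\mathbb 1_{[0,b)}$. The integrand in $\mathcal Q(a)$ vanishes unless $R<b$, and it is at most $b\min\{1,b/R'\}$. Both $\mathcal Q(a)$ and $\int a^2F^2$ are therefore at most $bF(b^-)G(b)$. By the minimality in (7), this is at most $1/T$. Thus $\mathcal I(a)\le16/T$ and $\int a=b$.

Suppose instead that $I/T>b^2$. Let $g=G^{-2}\mathbb 1_{[b,1]}$ and $a=g/\sqrt{TI}$. By (7), $a\le1/(TbG(b)^2)\le1$. Also, $\int a=\sqrt{I/T}$. We split $\mathcal Q(g)$ into two parts.

On $\{R<R'\le2R\}$, Cauchy–Schwarz bounds the integrand by $\int_R^{R'}g^2$. Since $F(2u)\le2G(u)$, this part is at most

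$$\int g(u)^2F(u)F(2u)\,du\le2I.$$

On $\{R'>2R\}$, the integrand is at most $(4/R')\iint_{R<u<v<R'}g(u)g(v)\,du\,dv$. By independence and (6), this part is at most

$$4\int g(u)F(u)\int_u^1g(v)H(v)\,dv\,du\le4\int\frac{gF}{G}\le4I.$$

Finally, $\int g^2F^2\le I$. So (20) gives $\mathcal I(g)\le56I$, that is, $\mathcal I(a)\le56/T$.

In both cases $\mathcal I(a)\le56/T$ and $\int a\ge\sqrt{\Psi_k(T)/2}$. Since $e\sqrt2<4$, the lemma follows. ∎

*Proof of Theorem 2. Mean-square error.* The upper bound follows from (10) and (15) with $b=b_k(T)$.

For the lower bound, let every feature equal the first coordinate vector $e_1$. Then $w_k^o=\omega e_1$, where $2\rho\omega+\tanh(\omega/2)=\mathbb E\gamma_k$. Thus $\omega$ is an odd function of $\mathbb E\gamma_k$, and

$$|\omega|\ge2|\mathbb E\gamma_k|/(1+4\rho).\tag{21}$$

We use Le Cam's two-point bound. If two observation laws are within total variation distance $1/2$ and their targets are at distance $\Delta$, then

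$$\text{the average of the two mean-square errors is at least }\Delta^2/8.\tag{22}$$

This follows by integrating $\|x-w\|^2+\|x-w'\|^2\ge\Delta^2/2$ against the minimum of the two laws.

Apply Lemma 2 with $\kappa=0$ and $\kappa=1/12$. The divergence over $T$ rounds is less than $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. Now (21) and (22) give the lower bound in (17).

*Probability of error.* Write $M=M_k$ and take $b=b_k(T/M)$. Let $\widehat\chi$ maximize $\sum_{i\le T}z_k(i)\chi(h_{k,i})$ over linear classifiers. We make no claim that this maximization is computationally efficient. The error probability of $\chi$ is $(1-\mathbb E[\gamma_k\chi(h_k)])/2$, so Lemma 1 gives

$$\mathrm{ex}_k(\widehat\chi)\le2b+\sup_\chi\Big|\frac1T\sum_{i\le T}z_k(i)\chi(h_{k,i})-\mathbb E[z\chi(h_k)]\Big|.$$

For i.i.d. pairs $(h,z)$ and a class of VC dimension $M$, the expectation of this supremum is at most $C\sqrt{M\,\mathbb Ez^2/T}$. This is the uniform-entropy maximal inequality with envelope $|z|$ [16, Theorems 2.6.4 and 2.14.1]. Together with (10) and (14), it proves the upper bound in (18).

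For the lower bound, we use Assouad's method. Apply Lemma 2 at horizon $T/M$, set $\kappa=1/24$, and draw $\sigma$ uniformly from $\{\pm1\}^M$. Let $h_k$ be uniform on $\{e_1,\dots,e_M\}$ and let the other features be zero. Given $h_k=e_j$, draw the labels from $P_{\sigma_j\kappa}$. This law belongs to $\mathcal P(p)$, and

$$\mathrm{ex}_k(\chi)=\frac{\kappa\theta}{M}\,\#\{j:\chi(e_j)\ne\sigma_j\}.$$

The $T$-round observation law has divergence at most $70\kappa^2$ from the law obtained by replacing $\sigma_j$ with $0$. Flipping $\sigma_j$ therefore changes it by at most $2\sqrt{35}\,\kappa<1/2$ in total variation. Every strategy misjudges each $\sigma_j$ with probability at least $1/4$, and so has average excess error at least $\kappa\theta/4$. ∎

### C. The minimax risk of the network

The laws in Lemma 2 depend on $k$, so Theorem 2 leaves open the possibility that the network average is much easier. We now construct a single family that is hard for the network as a whole. Define

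$$\mathrm{MSD}^\star(T)=\inf_{\{\widehat w_k\}}\sup_{\mathcal P(p)}\frac1N\sum_k\mathbb E\|\widehat w_k-w_k^o\|^2,\qquad\overline\Psi(T)=\frac1N\sum_k\Psi_k(T).$$

Let $q_{\min}=\min_kq_k$ and $\Lambda=\ln\big(2N\min\{T,1/q_{\min}\}\big)$, with $1/0=\infty$.

**Theorem 3** *Under Assumptions 1 and 2, for every graph and every $T\ge1$,*

$$\frac{c}{(1+4\rho)^2\Lambda^3}\,\overline\Psi(T)\le\mathrm{MSD}^\star(T)\le\frac{16}{\rho^2}\,\overline\Psi(T).\tag{23}$$

*Proof.* Algorithm 1 gives the upper bound.

For the lower bound, we use padded decompositions [17], [18]. There is a number $L$ with $1\le L\le C\ln(2N)$ that has the following property. For every $t>0$, any $N$-point pseudometric space has a random partition into cells of diameter at most $t$, such that each closed ball of radius $r$ fails to lie in one cell with probability at most $Lr/t$. We call this a *$t$-partition*.

*Step 1: selecting a scale.* Let $u_0=\max\{1/T,q_{\min}^2\}$, and let $\mathcal U$ consist of those numbers $1,\frac12,\frac14,\dots$ that exceed $u_0/4$. Then $n=|\mathcal U|\le C\Lambda$. Set

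$$\Theta_k(u)=\min\Big\{u^2,\;\frac u{TF_k(u)G_k(u)}\Big\}.$$

We claim that $\Psi_k(T)\le7\sum_{u\in\mathcal U}\Theta_k(u)$. Write $b=b_k(T)$ and note that $\Theta_k(1)=1/T$. The claim follows from three observations.

- If $b\ge u_0$, some $u\in\mathcal U$ lies in $[b/2,b)$, and $b^2\le4u^2=4\Theta_k(u)$.
- If $b<u_0$, then $u_0=q_{\min}^2$. Since $F,G\ge q_{\min}$, we have $b\le1/(Tu_0)$. Hence $b^2\le1/T$, and also $T^{-1}\int_b^{u_0}G^{-2}\le1/T$.
- For $v\ge b$, (7) gives $1/(TG(v)^2)\le b\le v$. The interval $[u,2u]\cap[b,1]$ therefore contributes at most $2\Theta_k(u)$ to the second term of (8).

We can thus fix $u\in\mathcal U$ with $\sum_k\Theta_k(u)\ge N\overline\Psi(T)/(7n)$.

Let $s=u/(2L)$. Call an agent *interior* for a partition if its ball of radius $s$ lies in its cell. In a $u$-partition, each agent is interior with probability at least $1/2$. Fix a realization $\mathcal K$ whose interior agents carry at least half of $\sum_k\Theta_k(u)$.

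For $K\in\mathcal K$, let $\delta_K(\ell)=\min\{s,d(\ell,\mathcal V\setminus K)\}$, where the distance to the empty set is infinite. This function is 1-Lipschitz, vanishes outside $K$, and equals $s$ at the interior agents of $K$.

*Step 2: the laws.* Let all features equal $e_1$, and put $\beta=1/(4Ln)$. Given signs $\sigma_K$ and numbers $\kappa_K\in[0,1]$, generate the labels of each round as follows, using independent randomness throughout.

1. Give all agents one common fair sign.
2. For each $t\in\mathcal U$ with $t>u$, in decreasing order, draw a $t$-partition. Overwrite each of its cells, with probability $\beta t$, by one new fair sign.
3. For each $K\in\mathcal K$, draw $U_K$ uniformly from $[0,4]$. Overwrite the set $\{\ell:\delta_K(\ell)>U_K\}$ by one new sign with mean $\sigma_K\kappa_K$.

Two agents at distance $d$ can disagree only if some overwritten set contains exactly one of them. This has probability at most $(Ld/t)\,2\beta t=d/(2n)$ at each scale of stage 2, and at most $2\cdot d/4$ in stage 3. The total is at most $d$, so (4) holds. For an interior agent $k\in K$,

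$$\mathbb E\gamma_k=\sigma_K\kappa_Ks/4.\tag{24}$$

*Step 3: the information about one cell.* Fix $K$ and the signs of the other cells. Let $k$ maximize $\Theta_k(u)$ over $K$. Let $R\le R_2$ be the distances of the first two labeled entries in the list of $k$, with $R_2=1$ if there is no second entry. Given the indicators, let $D_K$ be the divergence of the revealed labels from their law when $\kappa_K$ is replaced by zero.

If $K$ contains no labeled agent, then $D_K=0$. Otherwise $R\le u$. The stage 3 sign of $K$ matters only when $U_K<s$, so revealing all other randomness shows that $D_K\le\kappa_K^2s/4$.

A better bound holds when $R_2>4u$. Then $K$ contains exactly one labeled agent $\ell$. Choose $t\in\mathcal U$ with $R_2/4<t\le R_2/2$. Every other labeled agent is at distance at least $R_2-u>t$ from $\ell$. Hence the cells containing $\ell$ at scales up to $t$ contain no other labeled agent.

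Condition on the partitions and on all randomness except the overwriting variables of these cells and of $K$. The conditioning variables have the same law under both hypotheses, and they determine all other revealed labels. When $\kappa_K=0$, the conditional mean of $\gamma_\ell$ has magnitude at most $1-\beta t$. Restoring $\kappa_K$ changes this mean by at most $\kappa_Ks/4$. By (19),

$$D_K\le\frac{\kappa_K^2s^2}{16\beta t}\le\kappa_K^2\,sn\,\frac u{R_2}.$$

In all cases, therefore, $D_K\le\kappa_K^2sn\,\mathbb 1\{R\le u\}\min\{1,u/R_2\}$.

Given the first labeled entry, $R_2$ is the nearest labeled distance in a sublist, so it is stochastically no smaller than an independent copy of $R$. It follows that

$$\mathbb ED_K\le\kappa_K^2\,sn\,F_k(u)G_k(u).$$

*Step 4: conclusion.* Choose

$$\kappa_K^2=\tfrac18\min\big\{1,\;1/(TsnF_k(u)G_k(u))\big\}.$$

The $T$-round divergence is then at most $1/8$. By Pinsker's inequality, flipping $\sigma_K$ changes the observation law by at most $1/2$ in total variation. Moreover, $\kappa_K^2s^2\ge c\,\Lambda^{-2}\max_{\ell\in K}\Theta_\ell(u)$.

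Draw the signs $\sigma_K$ independently and uniformly. By (21), (22), and (24), every interior agent $\ell$ has average risk at least $c\,\Theta_\ell(u)/((1+4\rho)^2\Lambda^2)$. Summing over the interior agents and using Step 1 proves (23). ∎

The network Lasso regularizer of [1] reflects a prior on the weighted sum of the disagreements. Theorem 3 also determines the long-run risk under such a prior.

**Corollary 1** *Let Assumption 1 hold with $q_{\min}>0$. In Assumption 2, replace (4) by*

$$\sum_{(k,\ell)\in\mathcal E}a_{k\ell}\,\mathbb E|\gamma_k-\gamma_\ell|\le\tau,$$

*with known $a_{k\ell}\ge0$ and $\tau\ge0$. Let $\mathrm{MSD}^\star_{\rm TV}(T)$ be the resulting minimax network risk. Let $V^\star$ be the supremum of $N^{-1}\sum_kV_k$ over all $p$ with $2\sum a_{k\ell}p_{k\ell}\le\tau$. For all sufficiently large $T$,*

$$\frac{c\,V^\star}{(1+4\rho)^2\ln^3(2N/q_{\min})}\le T\cdot\mathrm{MSD}^\star_{\rm TV}(T)\le\frac{C\,V^\star}{\rho^2}.$$

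*Proof.* The class contains $\mathcal P(p)$ for each admissible $p$, so (11) and (23) give the lower bound.

Let $\mathcal Z$ be the set of rules $(z_1,\dots,z_N)$, depending on the indicators and revealed labels of one round, that satisfy $\bar\gamma_k=\gamma_k$ for every $k$ and every labeling. This is a finite-dimensional affine set.

Given an admissible label law, let $p$ be its vector of edge disagreement probabilities, and replace the zero entries by $\varepsilon>0$. The rules (12) with $b=0$ then belong to $\mathcal Z$. Since $G_k\ge q_{\min}$, the integral $V_k$ is continuous in $p$. Letting $\varepsilon\to0$ in Lemma 1 gives

$$\inf_{\mathcal Z}\,N^{-1}\sum_k\mathbb Ez_k^2\le9V^\star.$$

This objective is continuous, convex in the rule, and linear in the label law, which ranges over a compact convex set. By Sion's minimax theorem [19], a single rule in $\mathcal Z$ keeps it below $10V^\star$ for all admissible laws. Apply (15) to this rule with $b=0$ and $V=\mathbb Ez_k^2\ge1$. ∎

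The rule obtained in this corollary may use more than two labels.

### D. One label per round is not enough

Suppose that agent $k$ sees all features and indicators but at most one revealed label per round, its own included. It may choose that label on the basis of everything it has seen.

**Proposition 1** *Under Assumptions 1 and 2, let $s_T=\min\{s\in(0,1]:Ts^2F(s)\ge1\}$. The minimax mean-square error of such strategies lies between $c\,s_T^2/(1+4\rho)^2$ and $16s_T^2/\rho^2$. If $q_k>0$ and all $p_{k\ell}>0$, then $s_T^2=1/(q_kT)$ for all sufficiently large $T$, which is the non-cooperative rate.*

*Proof.* For the upper bound, multiply the nearest label by $\mathbb 1\{R\le s_T\}/F(s_T)$. Apply (15) to this pseudo-label with $b=s_T$ and $V=1/F(s_T)\le Ts_T^2$.

For the lower bound, use the laws in Step 1 of Lemma 2 with $a=\mathbb 1_{[0,s_T)}$ and $\kappa\in\{0,\frac12\}$, and let all features equal $e_1$. For $\kappa=0$, each label is fair. For $\kappa=\frac12$, each label has mean in $[0,s_T/2]$, the mean is zero at distances of $s_T$ or more, and $\mathbb E\gamma_k\ge s_T/(2e)$. By (19) and the chain rule, the total divergence is at most $Ts_T^2F(s_T^-)/4\le1/4$. Now apply (21) and (22).

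The last assertion holds because $F=q_k$ near zero. ∎

## IV. Illustrative examples

### A. The two regimes simulated in [1]

**Agents that never see a label:** Suppose that the nearest list entry with positive labeling probability is at distance $r>0$. Then $b_k(T)=r$ for large $T$, and $\Psi_k(T)\to r^2$. By (18), the best achievable worst-case excess error probability settles at order $r$. Label similarity alone allows such an agent to learn to this accuracy and no better.

**Random sampling within a cluster:** Suppose that $m$ agents always share a label, that each sees it with probability $q>0$, and that all other agents are at distance one. Then $V_k=1/(1-(1-q)^m)$. For the values $m=25$ and $q=0.1$ used in [1], this gives $V_k\approx1.08$, against $10$ without cooperation.

### B. Rings and grids

Consider a $D$-dimensional torus with equal side lengths, a common bound $p>0$, and a common probability $q\le1/2$. Assume that $N\ge1/q$ and $\lambda=pq^{-1/D}\le1$. Below, $\asymp$ hides constants that depend only on $D$.

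Counting the agents in a ball gives $F(u)\asymp\min\{1,q+(u/\lambda)^D\}$. The identity $G(u)=u\int_u^\infty F(v)v^{-2}dv$ then gives $G(u)\asymp1$ for $u\ge\lambda$ and, for $0<u\le\lambda$,

$$G(u)\asymp\begin{cases}q+(u/\lambda)\ln(e\lambda/u),&D=1,\\ q+u/\lambda,&D\ge2.\end{cases}$$

Integrating $G^{-2}$ yields Table I.

| Network | One label per round | Two nearest labels, or all labels |
|---|---|---|
| Ring | $1/q$ | $1+\dfrac{p}{q^2\ln(1/q)}$ |
| Torus, $D\ge2$ | $1/q$ | $1+p\,q^{-1-1/D}$ |

TABLE I: Order of $T$ times the minimax mean-square error of an agent, for large $T$ and fixed $\rho$.

On a two-dimensional grid, the nearest revealed label is usually correct as soon as $q\gg p^2$. The fully supervised long-run rate, however, is attained exactly when $q\gtrsim p^{2/3}$. Learning as fast as a supervised agent thus requires many more labels than guessing the missing ones.

## V. Conclusion

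For i.i.d. bounded data, independent label sampling, and known bounds on neighboring disagreements, the rate function (8) determines how much each agent can gain from cooperation. Extrapolating from the two nearest labels attains this rate, and a fusion center improves on it by at most a factor independent of the graph, the labeling probabilities, and the horizon. The same function governs the network-average mean-square error up to the factor $\Lambda^3$. We have not determined the best power of $\Lambda$, nor the cost of adapting to unknown disagreement bounds.

## References

[1] M. Issa, R. Nassif, E. Rizk, and A. H. Sayed, "Decentralized semi-supervised learning over multitask graphs," in *Proc. Asilomar Conf. Signals Syst. Comput.*, 2022.

[2] R. Nassif, S. Vlaski, C. Richard, J. Chen, and A. H. Sayed, "Multitask learning over graphs: An approach for distributed, streaming machine learning," *IEEE Signal Process. Mag.*, vol. 37, no. 3, pp. 14–25, 2020.

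[3] Z. Wan and S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989, 2026.

[4] E. Rizk, R. Nassif, and A. H. Sayed, "Network classifiers with output smoothing," arXiv:1911.04870, 2019.

[5] X. Zhu and Z. Ghahramani, "Learning from labeled and unlabeled data with label propagation," Technical report, Carnegie Mellon University, 2002.

[6] M. Belkin, I. Matveeva, and P. Niyogi, "Regularization and semi-supervised learning on large graphs," in *Proc. Conf. Learning Theory*, 2004, pp. 624–638.

[7] J. M. Robins, A. Rotnitzky, and L. P. Zhao, "Estimation of regression coefficients when some regressors are not always observed," *J. Amer. Statist. Assoc.*, vol. 89, pp. 846–866, 1994.

[8] A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic, "Prediction-powered inference," *Science*, vol. 382, pp. 669–674, 2023.

[9] N. Emmenegger, E. Stahler, and C. Podimata, "Prediction-powered inference across many tasks for AI evaluation & social science research," arXiv:2605.29249, 2026.

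[10] T. B. Berrett, "Efficient estimation with incomplete data via generalised ANOVA decompositions," arXiv:2409.05729, 2024.

[11] C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson, and A. Fisch, "Multiple-prediction-powered inference," arXiv:2603.27414, 2026.

[12] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, pp. 633–667, 1991.

[13] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[14] L. Birgé, "Interval censoring: A nonasymptotic point of view," *Math. Methods Statist.*, vol. 8, pp. 285–298, 1999.

[15] P. Groeneboom and T. Ketelaars, "Estimators for the interval censoring problem," arXiv:1109.6176, 2011.

[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

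[17] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *Proc. IEEE Symp. Found. Comput. Sci.*, 1996, pp. 184–193.

[18] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, vol. 34, no. 2, pp. 358–372, 2005.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
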